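# A Short Proof of the Uniform Error Bound for Random Itemset Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The random kernel feature map of Atarashi, Maji, and Oyama approximates any itemset kernel using $D$ random sign vectors. Their main guarantee is a uniform error bound on the $L^1$ ball of radius $R$ in $\mathbb{R}^d$, obtained by a covering argument. We give a short proof that uses no covering and no derivative estimate. The error is a linear combination of empirical means of parities, and these means do not depend on the data points, so one union bound suffices. The proof recovers the original inequality for all parameter values and improves its exponent. A weighted union bound further shows that, for fixed $R$, error less than $\varepsilon$ with probability at least $1-\delta$ is achieved with $D=O(\varepsilon^{-2}\log(2d/\delta))$ features. We also give direct proofs of the other numbered statements of the original paper.

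## 1 Introduction

A random feature map replaces a kernel with a dot product of explicit vectors in $\mathbb{R}^D$, so that a linear model can take the place of a kernel machine (Rahimi and Recht 2008). The map is drawn once and then applied to every input. One therefore wants its error to be small on the whole domain at once.

Atarashi, Maji, and Oyama (2019), hereafter AMO, introduced such a map for the itemset kernel, a family containing the ANOVA and all-subsets kernels. Their main result (their Lemma 2) concerns the error $\mathcal{E}(\boldsymbol{x},\boldsymbol{y})$ of the map built from independent Rademacher vectors. For every itemset kernel, every compact subset $\mathcal{B}$ of the $L^1$ ball of radius $R$ in $\mathbb{R}^d$, and every $\varepsilon>0$,

$$p\left(\sup_{\boldsymbol{x},\boldsymbol{y}\in\mathcal{B}}|\mathcal{E}(\boldsymbol{x},\boldsymbol{y})|\ge\varepsilon\right)\le 2\left(\frac{32R\sqrt d\,e^{2R}}{\varepsilon}\right)^{2d}\exp\left(-\frac{D\varepsilon^2}{8e^{4R}}\right).\tag{1}$$

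Following Kar and Karnick (2012), they make the problem finite by covering $\mathcal{B}$ with small balls. However, the problem is already finite, because the error depends on the random vectors only through the means of $2^d-1$ parities.

**Our contributions.** We use this observation to prove (1) from one algebraic identity and Hoeffding's inequality for fair coins (Theorem 1). Under the same assumptions, the proof replaces the covering factor with $2^d$ and the constant $8$ with $2$. A refinement replaces $2^d$ with $(2d)^{2R}$ (Theorem 2). For completeness, we also prove AMO's five other numbered statements, which concern unbiasedness, pointwise error, and minimax variance. None of their results is assumed. The underlying idea is standard in the theory of small-bias sets, and our contribution is its application to this feature map.

## 2 Background and Related Work

### 2.1 The Itemset Kernel and Its Feature Map

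For $V\subseteq[d]=\{1,\dots,d\}$, write $\boldsymbol{x}^V:=\prod_{j\in V}x_j$, with $\boldsymbol{x}^\emptyset=1$. The *itemset kernel* of a family $\mathcal{S}\subseteq2^{[d]}$ is

$$K_{\mathcal{S}}(\boldsymbol{x},\boldsymbol{y}):=\sum_{V\in\mathcal{S}}\boldsymbol{x}^V\boldsymbol{y}^V.$$

The family $\binom{[d]}{m}$ gives the $m$-order ANOVA kernel, which is the dot product when $m=1$. The family $2^{[d]}$ gives the all-subsets kernel.

Let $\boldsymbol{\omega}_1,\dots,\boldsymbol{\omega}_D$ be independent Rademacher vectors, that is, uniform elements of $\{-1,+1\}^d$. The *random kernel (RK) feature map* and its error are

$$Z_{\mathrm{RK}}(\boldsymbol{x}):=\frac1{\sqrt D}\big(K_{\mathcal{S}}(\boldsymbol{x},\boldsymbol{\omega}_s)\big)_{s=1}^D,\qquad \mathcal{E}(\boldsymbol{x},\boldsymbol{y}):=\langle Z_{\mathrm{RK}}(\boldsymbol{x}),Z_{\mathrm{RK}}(\boldsymbol{y})\rangle-K_{\mathcal{S}}(\boldsymbol{x},\boldsymbol{y}).$$

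Throughout, $R,\varepsilon>0$, $\delta\in(0,1)$, and $\mathcal{B}_q(\boldsymbol{0},R):=\{\boldsymbol{x}\in\mathbb{R}^d:\|\boldsymbol{x}\|_q\le R\}$.

### 2.2 Uniform Bounds for Random Feature Maps

Rahimi and Recht (2008) used a covering argument for random Fourier features, and Kar and Karnick (2012) adapted it to dot product kernels. For Fourier features, Sriperumbudur and Szabó (2015) obtained sharper rates through symmetrization and an entropy integral.

The proceedings version of AMO states that it follows Kar and Karnick but does not print its proofs. Related later work includes a thesis (Atarashi 2021) and an extension to item-multiset kernels (Atarashi, Oyama, and Kurihara 2021), whose proofs we have not examined. The covering argument is the only earlier route to (1) that we know.

The only concentration result we need is the following (Hoeffding 1963). If $X_1,\dots,X_D$ are independent with mean zero and $|X_s|\le c$, then for all $\eta>0$,

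$$p\left(\Big|\frac1D\sum_{s=1}^DX_s\Big|\ge\eta\right)\le2\exp\left(-\frac{D\eta^2}{2c^2}\right).\tag{2}$$

### 2.3 Small-Bias Sets

The *bias* of the sample on a set $W\subseteq[d]$ is the empirical mean of the corresponding parity:

$$b_W:=\frac1D\sum_{s=1}^D\boldsymbol{\omega}_s^W.$$

Thus $b_\emptyset=1$, and for $W\ne\emptyset$, $b_W$ is the mean of $D$ independent fair signs.

Sets whose nontrivial biases are all small were studied by Naor and Naor (1993) and Alon et al. (1992). We borrow two familiar ideas from this area and prove what we need of both. First, a random set has small bias by a union bound. Second, a small-bias set approximates the mean of every function whose Fourier coefficients have small $L^1$ norm (Kushilevitz and Mansour 1993).

The closest use in sketching that we know is by Nelson, Nguyen, and Woodruff (2012). They estimate all dot products to within $\varepsilon\|\boldsymbol{x}\|_1\|\boldsymbol{y}\|_1$ using matrices with nearly orthogonal columns, and they note that almost pairwise independent sample spaces yield such matrices.

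## 3 Error Bounds for the Itemset Kernel

We begin by expanding the error. Let $U\triangle V$ denote the symmetric difference.

**Proposition 1.** *For all $\boldsymbol{x},\boldsymbol{y}\in\mathbb{R}^d$ and $\mathcal{S}\subseteq2^{[d]}$,*

$$\mathcal{E}(\boldsymbol{x},\boldsymbol{y})=\sum_{U,V\in\mathcal{S},\;U\ne V}\boldsymbol{x}^U\boldsymbol{y}^V\,b_{U\triangle V}.\tag{3}$$

*If $\boldsymbol{x},\boldsymbol{y}\in\mathcal{B}_1(\boldsymbol{0},R)$, the coefficients satisfy*

$$\sum_{U,V\in\mathcal{S},\;U\ne V}|\boldsymbol{x}^U\boldsymbol{y}^V|\le C:=e^{2R}-1.\tag{4}$$

*Proof.* A sign vector satisfies $\boldsymbol{\omega}^U\boldsymbol{\omega}^V=\boldsymbol{\omega}^{U\triangle V}$. Hence $\langle Z_{\mathrm{RK}}(\boldsymbol{x}),Z_{\mathrm{RK}}(\boldsymbol{y})\rangle=\sum_{U,V\in\mathcal{S}}\boldsymbol{x}^U\boldsymbol{y}^Vb_{U\triangle V}$. The terms with $U=V$ add up to $K_{\mathcal{S}}(\boldsymbol{x},\boldsymbol{y})$, which proves (3).

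The sum of $|\boldsymbol{x}^U\boldsymbol{y}^V|$ over all $U,V\subseteq[d]$ is $\prod_j(1+|x_j|)(1+|y_j|)\le e^{2R}$. The sum in (4) omits at least the term $U=V=\emptyset$, which equals $1$. ∎

Every bias in (3) has mean zero, so the RK map is unbiased. This is AMO's Proposition 1.

We now turn to the main result. We bound the worst error over all pairs of points and all families at once:

$$\mathcal{E}^*:=\max_{\mathcal{S}\subseteq2^{[d]}}\ \sup_{\boldsymbol{x},\boldsymbol{y}\in\mathcal{B}_1(\boldsymbol{0},R)}|\mathcal{E}(\boldsymbol{x},\boldsymbol{y})|.$$

**Theorem 1.** *For independent Rademacher vectors and all $R,\varepsilon>0$,*

$$p(\mathcal{E}^*\ge\varepsilon)\le2\cdot2^d\exp\left(-\frac{D\varepsilon^2}{2e^{4R}}\right).\tag{5}$$

*Moreover, (1) holds for every $\mathcal{S}\subseteq2^{[d]}$ and every $\mathcal{B}\subseteq\mathcal{B}_1(\boldsymbol{0},R)$.*

*Proof.* By (3) and (4),

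$$\mathcal{E}^*\le C\max_{W\ne\emptyset}|b_W|.\tag{6}$$

By (2), each of the $2^d-1$ events $|b_W|\ge\varepsilon/C$ has probability at most $2\exp(-D\varepsilon^2/(2C^2))$. A union bound and $C\le e^{2R}$ give (5).

If $\varepsilon>C$, the left side of (1) is zero by (6), since $|b_W|\le1$. Otherwise $\varepsilon\le C\le2Re^{2R}$, so $(32R\sqrt d\,e^{2R}/\varepsilon)^{2d}\ge16^{2d}\ge2^d$, and (5) implies (1). ∎

This completes the proof of the main result. Nothing below is needed for it.

The same expansion gives the pointwise bounds.

**Lemma 1.** *For all $\mathcal{S}\subseteq 2^{[d]}$ and $\boldsymbol{x},\boldsymbol{y}\in\mathcal{B}_1(\boldsymbol{0},R)$,*

$$p(|\mathcal{E}(\boldsymbol{x},\boldsymbol{y})|\ge\varepsilon)\le2\exp\left(-\frac{D\varepsilon^2}{2C^2}\right).$$

*If $\mathcal{S}=\binom{[d]}m$, one may replace $C$ with $C_m:=R^{2m}/(m!)^2$.*

*Proof.* The error is the mean of $D$ independent copies of the error for $D=1$. By Proposition 1, each copy has mean zero and absolute value at most $C$, so (2) applies. Expanding $\|\boldsymbol{x}\|_1^m$ shows that $m!\sum_{|V|=m}|\boldsymbol{x}^V|\le R^m$. Hence, for $\mathcal{S}=\binom{[d]}m$, (4) holds with $C_m$ in place of $C$. ∎

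Since $C\le e^{2R}$ and $C_m\le R^{2m}$, this contains AMO's Lemmas 1 and 3.

Finally, we treat AMO's Proposition 2 and Lemma 4, which allow other distributions. For the rest of this section only, all $Dd$ coordinates of the random vectors are drawn independently from a distribution $\mu$ with mean $0$ and variance $1$. Let $\mu^*$ be the Rademacher distribution.

**Proposition 2.** *For every such $\mu$, all $\mathcal{S}\subseteq2^{[d]}$, and all $\boldsymbol{x},\boldsymbol{y}\in\mathbb{R}^d$, $\mathbb{E}[\mathcal{E}(\boldsymbol{x},\boldsymbol{y})]=0$.*

*Proof.* By independence, $\mathbb{E}[\boldsymbol{\omega}^U\boldsymbol{\omega}^V]=\prod_{j\in U\cap V}\mathbb{E}[\omega_j^2]\prod_{j\in U\triangle V}\mathbb{E}[\omega_j]$. This is $1$ if $U=V$ and $0$ otherwise. Therefore $\mathbb{E}[K_{\mathcal{S}}(\boldsymbol{x},\boldsymbol{\omega})K_{\mathcal{S}}(\boldsymbol{y},\boldsymbol{\omega})]=K_{\mathcal{S}}(\boldsymbol{x},\boldsymbol{y})$. ∎

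**Lemma 2.** *For every such $\mu$ and all $\mathcal{S}\subseteq2^{[d]}$, with infinite variances allowed,*

$$\sup_{\boldsymbol{x},\boldsymbol{y}\in\mathcal{B}_\infty(\boldsymbol{0},R)}\mathbb{V}_{\mu^*}[\langle Z_{\mathrm{RK}}(\boldsymbol{x}),Z_{\mathrm{RK}}(\boldsymbol{y})\rangle]\le\sup_{\boldsymbol{x},\boldsymbol{y}\in\mathcal{B}_\infty(\boldsymbol{0},R)}\mathbb{V}_{\mu}[\langle Z_{\mathrm{RK}}(\boldsymbol{x}),Z_{\mathrm{RK}}(\boldsymbol{y})\rangle].$$

*Proof.* Both variances scale as $1/D$, so let $D=1$. Let $\boldsymbol{\sigma}$ be an independent Rademacher vector, and put

$$\kappa:=\sum_{V\in\mathcal{S}}R^{2|V|},\qquad F(\boldsymbol{\omega}):=\mathbb{E}_{\boldsymbol{\sigma}}\bigg[\Big(\sum_{V\in\mathcal{S}}R^{|V|}\boldsymbol{\sigma}^V\boldsymbol{\omega}^V\Big)^4\bigg].$$

Under $\mu^*$, every parity has mean $0$ or $1$. Squaring (3) therefore shows that the variance is a polynomial in $(\boldsymbol{x},\boldsymbol{y})$ with nonnegative coefficients. Its supremum is attained at $\boldsymbol{x}=\boldsymbol{y}=R\boldsymbol{1}$ and equals $F(\boldsymbol{1})-\kappa^2$.

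Under $\mu$, the supremum is at least the average variance over the points $\boldsymbol{x}=\boldsymbol{y}=R\boldsymbol{\sigma}$. By Proposition 2, this average is $\mathbb{E}_\mu[F(\boldsymbol{\omega})]-\kappa^2$. Averaging over $\boldsymbol{\sigma}$ removes every monomial with an odd exponent, so $F$ is a polynomial in $\omega_1^2,\dots,\omega_d^2$ with nonnegative coefficients. Each of its monomials has mean at least $1$, by independence and $\mathbb{E}[\omega_j^4]\ge(\mathbb{E}[\omega_j^2])^2=1$. Hence $\mathbb{E}_\mu[F(\boldsymbol{\omega})]\ge F(\boldsymbol{1})$. ∎

The same fourth-moment comparison appears in the variance analysis of polynomial sketches (Wacker, Kanagawa, and Filippone 2024). Here, the average over $\boldsymbol{\sigma}$ also removes the third moments, so $\mu$ need not be symmetric.

## 4 Logarithmic Dependence on the Dimension

The proof of Theorem 1 demands the same accuracy of every parity, although large sets carry little weight in (3). A weighted union bound, another standard device, takes advantage of this.

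**Theorem 2.** *For independent Rademacher vectors and all $R,\varepsilon>0$,*

$$p(\mathcal{E}^*\ge\varepsilon)\le2(2d)^{2R}\exp\left(-\frac{D\varepsilon^2}{2e^{4R}}\right).\tag{7}$$

*Proof.* Put $L:=\log(2d)$ and $t:=D\varepsilon^2/(2e^{4R})-2RL$. The right side of (7) is $2e^{-t}$, so we may assume $t>0$. Consider the event

$$b_W^2\le\frac2D\,(t+L|W|)\quad\text{for all }W\ne\emptyset.\tag{8}$$

By (2), it fails with probability at most

$$2e^{-t}\sum_{W\ne\emptyset}(2d)^{-|W|}=2e^{-t}\left[\Big(1+\frac1{2d}\Big)^d-1\right]\le2e^{-t}(\sqrt e-1)\le2e^{-t}.$$

For $\boldsymbol{x}\in\mathcal{B}_1(\boldsymbol{0},R)$, we have $\sum_{U\subseteq[d]}|\boldsymbol{x}^U|\le e^R$ and

$$\sum_{U\subseteq[d]}|U|\,|\boldsymbol{x}^U|=\sum_j|x_j|\prod_{i\ne j}(1+|x_i|)\le Re^R.$$

Suppose that (8) holds. Apply the Cauchy–Schwarz inequality to (3), and use (4) and $|U\triangle V|\le|U|+|V|$. For all $\mathcal{S}$ and all $\boldsymbol{x},\boldsymbol{y}\in\mathcal{B}_1(\boldsymbol{0},R)$, this gives

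$$\begin{aligned}\mathcal{E}(\boldsymbol{x},\boldsymbol{y})^2&\le\frac{2C}D\sum_{U,V\subseteq[d]}|\boldsymbol{x}^U\boldsymbol{y}^V|\,\big(t+L|U|+L|V|\big)\\&\le\frac{2C}D\,e^{2R}(t+2RL)=Ce^{-2R}\varepsilon^2.\end{aligned}$$

Since $C<e^{2R}$, it follows that $\mathcal{E}^*<\varepsilon$. ∎

Consequently, $\mathcal{E}^*<\varepsilon$ with probability at least $1-\delta$ whenever

$$D\ge\frac{2e^{4R}}{\varepsilon^2}\left(\min\{d\log2,\ 2R\log(2d)\}+\log\frac2\delta\right).$$

For fixed $R$, $\varepsilon$, and $\delta$, this requirement grows like $\log d$, whereas the one given by (1) grows like $d\log d$.

The order $\log d$ is necessary when $\varepsilon\le R^2$. If $2^D<d$, some two coordinates $i\ne j$ agree in all $D$ sign vectors. For the dot product and the standard basis vectors $\boldsymbol{e}_i,\boldsymbol{e}_j$, we then have $\mathcal{E}(R\boldsymbol{e}_i,R\boldsymbol{e}_j)=R^2$.

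## 5 Relationship between the Parity and Covering Arguments

Both arguments use a bound on the size of a single feature product, Hoeffding's inequality, and a union bound. In our proof, the size bound is (4). The covering argument, as written out by Kar and Karnick (2012), needs four further steps:

1. Gradient bounds for the kernel and for its random estimate.
2. A Lipschitz lemma that transfers the error from a net to nearby points.
3. An estimate of the covering number of the domain.
4. A choice of radius that balances the discretization and sampling errors.

Inequality (6) makes all four unnecessary, because its right side contains neither $\boldsymbol{x}$ nor $\boldsymbol{y}$. It comes from the expansion that is needed in any case to prove unbiasedness. The factor $(\sqrt d/\varepsilon)^{2d}$ in (1) and the loss of a factor of four in its exponent come from the omitted steps.

## 6 Conclusion

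We proved AMO's uniform bound, for all parameter values, by expanding the error of the RK map in parities and applying a union bound. For independent Rademacher vectors and inputs in an $L^1$ ball, the resulting guarantee is stronger than the original and holds for all itemset kernels simultaneously. For fixed radius, accuracy, and confidence, a number of features logarithmic in $d$ suffices. Our probability bounds use the independence of the random vectors, so they do not cover AMO's signed circulant variant.
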